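# Sharp coarse space bounds for BDDC algorithms for plane wave least-squares Helmholtz systems with 4k+1 directions on refined square meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of primal constraints needed by balancing domain decomposition by constraints (BDDC) is determined asymptotically for the weighted plane wave least-squares discretization of the two-dimensional Helmholtz equation. A uniform square mesh is refined, while the constant wave number, the number of subdomains and the $p$ directions stay fixed, with $p\ge5$ and $p\equiv1\pmod 4$. The local forms are those of Peng, Wang and Shu. For any scaling matrices and interface constraints, a condition number at most $\Theta\le (H/h)^{p-3}$ requires
$$\frac{2}{\pi^2(p-3)}\log^2\frac{(H/h)^{p-3}}{\Theta}$$
constraints on each interior interface, up to an error $O(\log(H/h)\log\log(H/h))$. Their adaptive algorithm with deluxe scaling selects this number, up to the same error, once its tolerance $\Theta$ exceeds a constant. It is therefore asymptotically optimal in this setting, including the leading constant. With $o(\log^2(H/h))$ constraints per interface, the condition number is at least $(H/h)^{p-3-o(1)}$.

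**Keywords:** Helmholtz equation, plane wave discretization, BDDC algorithm, coarse space dimension, lower bound

**MSC:** 65N55, 65F10, 65N30

## 1. Introduction

The Helmholtz equation models time-harmonic acoustic and electromagnetic waves. Plane wave methods [2] approximate its solutions with few unknowns by using exact solutions on each element. Among them, the weighted plane wave least-squares (PWLS) method [3, 4] produces Hermitian positive definite systems. These are ill conditioned, so the conjugate gradient method needs a preconditioner.

BDDC [5, 6] builds a preconditioner from subdomain problems coupled by primal constraints. For the two-dimensional Laplacian, vertex constraints alone give a condition number $O(\log^2(H/h))$, where $H$ and $h$ are the subdomain and mesh sizes. For finite element Helmholtz systems, constraints formed from propagating plane waves are added [7, 8]. Adaptive algorithms [9, 10] select the constraints by local eigenvalue problems. Peng, Wang and Shu [1] developed such an algorithm for PWLS systems and bounded its condition number by a multiple of a chosen tolerance $\Theta$. A three-dimensional version is given in [11].

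This bound does not say how many constraints are selected. In the mesh refinement test of [1, Table 8], with $p=9$ and deluxe scaling, the average number per interface grows from 18.25 to 26.00. Nor does the bound say whether another scaling or other constraints could do with fewer. The closest optimality results [9, 10, 12] concern the local eigenvalue problems and the indicator built from them. Lower bounds for the separation rank of the Helmholtz Green's function [13] and recent coarse space theory [14] concern growing wave numbers. We know of no earlier answer to either question under mesh refinement.

In this paper we answer both questions for square meshes and $p=5,9,13,\dots$ directions. The constant wave number, the directions and the number of subdomains are fixed. Put
$$n=H/h,\qquad L=\log n,\qquad m_*(\Theta)=\frac{2}{\pi^2(p-3)}\log^2\frac{n^{p-3}}{\Theta}\quad(1\le\Theta\le n^{p-3}). \tag{1.1}$$
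For $\Theta$ above a constant, the adaptive deluxe algorithm selects at most $m_*(\Theta)+O(L)$ constraints per interface (Theorem 4.1). Conversely, every BDDC algorithm with the same local forms and condition number at most $\Theta$ has at least $m_*(\Theta)-O(L\log L)$ constraints on each interior interface (Theorem 5.1). For the tolerance $1+\log n$ used in [1], the count on such an interface is thus
$$\Big(\frac{2(p-3)}{\pi^2}+o(1)\Big)\log^2\frac Hh .$$
The constant cannot be lowered even if a condition number $n^{o(1)}$ is accepted.

The proof treats a jump on an interface as a crack that radiates a Helmholtz field. The least-squares energy of this field is only its discretization error, so the constraints must make the field equally small on the neighbouring interfaces. Near the ends of the crack, this leads to an extremal problem for Blaschke products. We use Ganelius's solution of that problem [15, 16] and his tapered nodes (see also [17]), together with the duality argument of Monk and Wang [3]. The test functions are evanescent plane waves, which [18] uses as approximation spaces. To pass between the crack and the discrete system without losing a power of $h$, we construct a plane wave interpolant with nearly continuous normal derivatives. This is where $p\equiv1\pmod4$ is needed.

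Section 2 gives the PWLS formulation and the local estimates. Section 3 describes the BDDC algorithms and the crack problem. The upper and lower bounds are proved in Sections 4 and 5, and Section 6 concludes.

## 2. Weighted plane wave least squares formulation

### 2.1. Model problem and discretization

Let $\Omega=(0,1)^2$, let $\kappa>0$ be constant, and put $\mathcal L=\Delta+\kappa^2$. We consider $\mathcal Lu=0$ with $(\partial_\nu+\mathrm i\kappa)u$ prescribed on $\partial\Omega$, where $\nu$ is the outer normal. Fix $N\ge4$. For an integer $n$, put
$$h=1/(Nn-1),\qquad H=nh,\qquad b=(n-1)h,$$
and divide $\Omega$ into square elements $K$ of side $h$ and centre $c_K$. Fix distinct unit vectors $\alpha_1,\dots,\alpha_p$, where
$$p=2q+1,\qquad q\ge2\text{ is even},\qquad s=q-1=(p-3)/2 .$$
Let $\mathcal P$ be the span of the plane waves $e^{\mathrm i\kappa\alpha_l\cdot\mathbf x}$.

Throughout, $C$, $c$ and the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\kappa$, $N$ and the directions. We assume that $n$ is sufficiently large in terms of the same data. Sobolev norms and seminorms are written $\|\cdot\|_k$ and $|\cdot|_k$, with the domain added when needed.

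A discrete function $v$ has a piece $v_K\in\mathcal P$ on each element, and each piece is regarded as a function on the whole plane. On an edge $e$, the jump $[v]_e\in\mathcal P$ is the right piece minus the left, or the upper minus the lower. Accordingly, $\partial_n$ means $\partial_x$ or $\partial_y$. The PWLS form of [1] is
$$a(v,v)=(h^{-1}+\kappa)\Big(\sum_{e\not\subset\partial\Omega}\int_e\big(|[v]_e|^2+\kappa^{-2}|\partial_n[v]_e|^2\big)+\kappa^{-2}\int_{\partial\Omega}|(\partial_\nu+\mathrm i\kappa)v|^2\Big). \tag{2.1}$$
We only use that all its weights are of order $h^{-1}$. Set
$$\|d\|_K=\sup_K|d|,\qquad |d|_e^2=h^{-1}\int_e\big(|d|^2+|\partial_nd|^2\big).$$

### 2.2. Local properties of the plane wave space

On small elements, plane waves behave like harmonic polynomials (cf. [19]). We need the following form of this fact.

**Lemma 2.1.** *Let $d\in\mathcal P$, $0\le k\le q+1$, and let $e$ be an edge of $K$. Then*
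$$\sup_{\mathbb R^2}|\nabla^kd|\lesssim\sum_{l\le q}|\nabla^ld(z)|\quad\text{for every }z, \tag{2.2}$$
$$h^{\min(k,q)}|\nabla^kd(z)|\lesssim\|d\|_K\quad\text{if }\operatorname{dist}(z,K)\le5h, \tag{2.3}$$
$$\|d\|_K^2\lesssim h^{-1}\int_e\big(|d|^2+h^2|\partial_nd|^2\big). \tag{2.4}$$
*Moreover, $|d|_e$ changes by a bounded factor if its integral is restricted to either half of $e$.*

*Proof.* Put $\partial_\pm=\partial_x\pm\mathrm i\partial_y$. Call the $2q+1$ numbers $d(z)$ and $\partial_\pm^kd(z)$, $1\le k\le q$, the *jet* of $d$ at $z$. Write $d=\sum_l c_le^{\mathrm i\kappa\alpha_l\cdot(\mathbf x-z)}$ and view the $\alpha_l$ as complex numbers. The jet consists of $(\mathrm i\kappa)^{|k|}\sum_lc_l\alpha_l^k$, $|k|\le q$. This Vandermonde system is invertible. Hence the jet can be prescribed freely and bounds the $c_l$, which gives (2.2).

Let $\mathcal H$ be the space of harmonic polynomials of degree at most $q$. Put $d^\circ(\xi)=d(c_K+h\xi)$, and let $Q\in\mathcal H$ have the same jet at $0$ as $d^\circ$. The derivatives of $d^\circ$ of order $q+1$ are $O(h^{q+1}h^{-q}\|Q\|)$. Since $\partial_+\partial_-d^\circ=-\kappa^2h^2d^\circ$, its derivatives at $0$ of order at most $q$ that contain both $\partial_+$ and $\partial_-$ are $O(h^2\|Q\|)$. Taylor's formula gives, on any fixed ball,
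$$\|d^\circ-Q\|_{C^{q+1}}\lesssim h\|Q\|,\qquad \|Q\|\simeq\|d\|_K. \tag{2.5}$$
This proves (2.3). It also proves (2.4), because a harmonic polynomial is determined by its Cauchy data on a segment.

Along $e$, each of $d$ and $\partial_nd$ solves a monic linear differential equation of order $p$ with bounded constant coefficients. After rescaling, each is a polynomial of degree less than $p$, up to a relative error $O(h)$. The last assertion follows. ∎

In $|d|_e$, the normal derivative has a much larger weight than in (2.4). To control it, put
$$\omega_l=\partial_x\partial_y^{2l-1}\quad(1\le l\le q/2),\qquad \omega=\omega_{q/2},$$
$$\sigma_e(d)=\Big|\int_e\partial_nd\Big|+\sum_{z\in\partial e}\ \sum_{l<q/2}h^{2l}|\omega_ld(z)|+h^{s}\Big|\int_e\omega d\Big| .$$
We use the following $2q+1$ *degrees of freedom* on $K$, modelled on Lidstone interpolation:

- the mean of $d$ on $K$;
- the fluxes $\int_e\partial_nd$ through the left, upper and lower edges;
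- the values $h^{2l}\omega_ld$ at the four corners, for $1\le l<q/2$;
- the value $h^q\omega d(c_K)$.

**Lemma 2.2.** *These degrees of freedom determine $d\in\mathcal P$, and the sum of their moduli is comparable to $\|d\|_K$. For every edge $e$ of $K$,*
$$|d|_e\simeq\|d\|_K+h^{-1}\sigma_e(d). \tag{2.6}$$

*Proof.* Let $Q\in\mathcal H$, and let $\gamma=\partial_nQ$ on an edge $e$ of the reference square. Then $\deg\gamma\le q-1$, and harmonicity gives $\omega_lQ=\pm\gamma^{(2l-1)}$ on $e$. So $\gamma=0$ implies $\sigma_e(Q)=0$.

Conversely, suppose $\sigma_e(Q)=0$. The constant $\gamma^{(q-1)}$ vanishes. Each of $\gamma^{(q-3)},\dots,\gamma'$ in turn is affine and zero at both ends, so it vanishes too. Since $\gamma$ has mean zero, $\gamma=0$.

The seminorms $\sigma_e(Q)$ and $\|\partial_nQ\|_{0,e}$ are therefore equivalent on $\mathcal H$. By (2.5), they remain equivalent for $d^\circ$ after $h\|d\|_K$ is added to both. Dividing by $h$ and using (2.4) gives (2.6).

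If all degrees of freedom of $Q$ vanish, so do its fourth flux and the constant $\omega Q$. Thus $Q$ has zero Neumann data and zero mean, and $Q=0$. Now (2.5) gives the first assertion. ∎

**Lemma 2.3.** *There is a linear map $P_K:H^q(K)\to\mathcal P$ such that*
$$\sum_{k=0}^qh^{k-1}|u-P_Ku|_{k,K}+h^q\sum_{k=0}^{q+1}\|\nabla^kP_Ku\|_K\lesssim h^s\|u\|_{q,K}+h\|\mathcal Lu\|_{0,K}. \tag{2.7}$$

*Proof.* Let $T$ be the polynomial of degree at most $q-1$ for which all derivatives of $u-T$ of order less than $q$ have mean zero on $K$. The Poincaré and inverse inequalities give
$$|u-T|_{k,K}\lesssim h^{q-k}|u|_{q,K},\qquad |\nabla^kT(c_K)|\lesssim h^{-1}\|u\|_{q,K}.$$
Let $P_Ku$ have the jet of $T$ at $c_K$. Since the jet bounds its plane wave coefficients, the second sum in (2.7) is bounded as claimed.

The difference $w=T-P_Ku$ has zero jet and satisfies $\partial_+\partial_-w=\mathcal LT-\kappa^2w$. Induction on $k<q$ and the inverse inequality yield
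$$h^k|\nabla^kw(c_K)|\lesssim h\|\mathcal LT\|_{0,K}\lesssim h\|\mathcal Lu\|_{0,K}+h^s|u|_{q,K}.$$
Since $\nabla^qw=-\nabla^qP_Ku$, Taylor's formula bounds the first sum. ∎

## 3. BDDC preconditioners

### 3.1. Domain decomposition and the class of algorithms

As in [1], the interfaces pass through elements. The lines $x=kH-h/2$ and $y=kH-h/2$, $1\le k<N$, divide $\Omega$ into $N^2$ subdomains $D_r$, each with $(n-1)^2$ complete elements. All other elements are *cut*. A *vertex element* is centred at each cross point. Each interface $F$, the common side of two subdomains $D_+$ and $D_-$, bisects $n-1$ further elements. We call $F$ *interior* if neither $D_+$ nor $D_-$ touches $\partial\Omega$.

A local function has a piece in $\mathcal P$ on each element meeting $D_r$. Its energy $a_r$ is (2.1) with the integrals restricted to $\overline{D_r}$. It is *discrete harmonic* if it minimizes $a_r$ for given pieces on the cut elements. A tuple $w$ of local functions has energy $\tilde a(w)=\sum_ra_r(w^{(r)})$. Its jump on the elements bisected by $F$ is $j_F(w)=w^+-w^-\in\mathcal P^{n-1}$.

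A *BDDC algorithm* is specified by choosing, for each $F$, any subspace $X_F\subset\mathcal P^{n-1}$ and any linear maps $\mathsf D_F^\pm$ on $\mathcal P^{n-1}$ with $\mathsf D_F^++\mathsf D_F^-=I$. The number of primal constraints on $F$ is
$$m_F=\operatorname{codim}X_F.$$
Let $\tilde W$ consist of the discrete harmonic tuples that agree on vertex elements and satisfy $j_F(w)\in X_F$ for all $F$. Let $\hat W$ be its subspace with zero jumps. The form $\tilde a$ is definite on $\tilde W$, since a tuple of zero energy is a single member of $\mathcal P$ with zero Robin data.

The projection $E_D:\tilde W\to\hat W$ replaces $w^\pm$ on each $F$ by $\mathsf D_F^+w^++\mathsf D_F^-w^-$. Let $\tilde S$ and $\hat S$ represent $\tilde a$ on $\tilde W$ and $\hat W$. We write $\operatorname{cond}$ for the condition number of the preconditioned operator $E_D\tilde S^{-1}E_D^H\hat S$.

### 3.2. Three interface energies

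For $j\in\mathcal P^{n-1}$, define the following quadratic forms.

- $B_F(j)$ is the minimum of $a_+(v^+)+a_-(v^-)$ over pairs with jump $j$ on $F$.
- $A_F(j)$ is the same minimum over pairs that also vanish on all other cut elements.
- $G_F(j)$ is the minimum of $\tilde a$ over tuples that have jump $j$ on $F$ and agree on all other cut elements.

In the notation of [1], $A_F$ and $B_F$ are the parallel sums $S_F^+:S_F^-$ and $\bar S_F^+:\bar S_F^-$. Deluxe scaling is $\mathsf D_F^\pm=(S_F^++S_F^-)^{-1}S_F^\pm$. For this scaling, the eigenvalue problem of [1] is $A_Fj=\lambda B_Fj$, and $X_F$ is spanned by the eigenvectors with $\lambda\le\Theta$. We call this the *adaptive deluxe algorithm*. By the min–max principle, its $m_F$ is the least codimension of a subspace on which $A_F\le\Theta B_F$.

The next lemma follows from standard BDDC algebra [6, 10].

**Lemma 3.1.** *Every BDDC algorithm satisfies $\operatorname{cond}\ge A_F(j)/G_F(j)$ for all $0\ne j\in X_F$. The adaptive deluxe algorithm with tolerance $\Theta\ge1$ satisfies $\operatorname{cond}\le16\Theta$.*

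*Proof.* Take norms and adjoints with respect to $\tilde a$. The preconditioned operator is $E_DE_D^*$ on $\hat W$, with largest eigenvalue $\|E_D\|^2$. For $u\in\hat W$, the orthogonal projection of $E_D^*u$ onto $\hat W$ is $u$, so all eigenvalues are at least $1$. The value $1$ is attained on $\hat W\cap(\ker E_D)^\perp$. This space is nonzero because $\dim\ker E_D=\sum_F\dim X_F<\dim\hat W$. A nontrivial projection and its complement have equal norms, so
$$\operatorname{cond}=\max(1,\|I-E_D\|^2).$$

Let $w$ attain $G_F(j)$. Then $w-E_Dw$ has jump $j$ on $F$ and vanishes on all other cut elements. Its energy is therefore at least $A_F(j)$.

For deluxe scaling and any $w\in\tilde W$, the tuple $w-E_Dw$ is the sum over $F$ of the minimizers for $A_F(j_F(w))$. A subdomain has at most four interfaces, so
$$\tilde a(w-E_Dw)\le4\sum_FA_F(j_F(w))\le4\Theta\sum_FB_F(j_F(w))\le16\Theta\,\tilde a(w).\qquad∎$$

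### 3.3. An auxiliary crack problem

Fix $F$. Exchanging the axes if necessary, choose coordinates in which $D_+$ is on the right and $F$ bisects the elements
$$K_i=(0,h)\times((i-1)h,ih),\qquad1\le i\le n-1 .$$
Their left edges $e_i$ form the *crack* $\Gamma=\{0\}\times[0,b]$. Put
$$e_i'=(0,h)\times\{ih\},\qquad R=(-b,b)\times(0,b),\qquad \Omega^+=(-2,2)^2.$$
Extend the mesh to the plane, and extend discrete functions by zero. For $j=(j_i)\in\mathcal P^{n-1}$, set $j_0=j_n=0$. Let $j_e=j_i$ if $e=e_i$, and $j_e=0$ on all other edges. Define
$$|j|_F^2=\sum_{i=0}^{n-1}|j_{i+1}-j_i|_{e_i'}^2,\qquad \mathcal E(v,j)=|j|_F^2+\sum_e|[v]_e-j_e|_e^2 .$$

A discrete function $v$ defines a tuple with jump $j$: use $v$ everywhere, except that $D_-$ uses $v_{K_i}-j_i$ on $K_i$. The two halves of $e_i'$ then carry the jumps $[v]$ and $[v]-(j_{i+1}-j_i)$. Consequently,
$$A_F(j)\lesssim\mathcal E(v,j)\ \text{ if }\operatorname{supp}v\subset\overline R,\qquad G_F(j)\lesssim\mathcal E(v,j)\ \text{ if }\operatorname{supp}v\subset\overline\Omega. \tag{3.1}$$
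If $F$ is interior, the half-edge statement of Lemma 2.1, applied to the minimizer for $A_F(j)$, gives
$$\mathcal E(v,j)\lesssim A_F(j)\quad\text{for some $v$ with bounded support in }\{0\le y\le b\}. \tag{3.2}$$

A *datum* is a triple $(f,g,\phi)$ of functions on $\mathbb R$, supported in $[0,b]$, with
$$\mathcal N=\|f\|_{s+1/2}+\|g\|_{s-1/2}+\|\phi\|_{1/2}<\infty .$$
We say that $j$ *matches* the datum if $\int_{e_i}\partial_xj_i=\int_{e_i}g$ for all $i$. Its *defect* $\delta\ge0$ is given by
$$\delta^2=|j|_F^2+h^{-1}\sum_i\int_{e_i}\big(|j_i-f|^2+h^2|\partial_xj_i-g|^2+h^{2s}|\omega j_i-\phi|^2\big).$$
With $\Phi(\mathbf x)=\frac{\mathrm i}4H_0^{(1)}(\kappa|\mathbf x|)$, the field of the datum is
$$U(x,y)=-\int_0^b\big(\Phi(x,y-t)g(t)+\partial_x\Phi(x,y-t)f(t)\big)\,dt .$$
It solves $\mathcal LU=0$ off $\Gamma$, and the jumps of $U$ and $\partial_xU$ across $x=0$ are $f$ and $g$. By the mapping properties of layer potentials on smooth curves [20, Chapter 6], its $H^q$ norm on each half of $\Omega^+$ is $O(\mathcal N)$.

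**Lemma 3.2.** *Let $j$ match a datum, and let $R'$ be $R$ or $\Omega$. There is a discrete function $v$ supported in $\overline{R'}$ with*
$$\mathcal E(v,j)^{1/2}\lesssim\delta+h^s\mathcal N+\|U\|_{1,\Omega^+\setminus\overline{R'}}. \tag{3.3}$$

*Proof.* Let $\mathcal S$ be the right side of (3.3). Call a family of numbers indexed by elements, edges or nodes *small* if its $\ell^2$ norm is $O(\mathcal S)$.

*Step 1: truncation.* The domains $\Omega^+\setminus\overline{R'}$ are uniformly Lipschitz. Stein's extension operator [21, Chapter VI] is bounded in $H^1$ and $H^q$ simultaneously. It extends $U$ from this domain to a function $Z$ with $\|Z\|_1+h^s\|Z\|_q\lesssim\mathcal S$. Interpolation gives $h\|Z\|_2\lesssim\mathcal S$.

On $\Omega^+$ put $u=U-Z$ and $\varrho=-\mathcal LZ$. Both vanish outside $\overline{R'}$. The function $u$ has jumps $f,g$, and $\mathcal Lu=\varrho$ on every element.

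Let $\zeta$ solve $-\Delta\zeta+\zeta=\varrho$ in $R'$ with zero Neumann data. Pairing $\varrho=-\mathcal LZ$ with an $H_0^1(\Omega^+)$ extension of $\zeta$ gives $\|\zeta\|_1\lesssim\|Z\|_1$. Cosine series give $\|\zeta\|_2\lesssim\|Z\|_2$. Thus
$$\|\zeta\|_1+h\|\zeta\|_2\lesssim\mathcal S. \tag{3.4}$$

Lift $\phi$ to $\rho\in H^1((0,b)^2)$ with trace $\phi$ on $\Gamma$, trace zero on the other three sides, and $\|\rho\|_1\lesssim\mathcal N$. Extend $\rho$ by zero, and let $\rho_K$ be its mean on $K$.

*Step 2: a first approximation.* Let $P$ have the pieces $P_Ku$. The left sides of (2.7) form a small family. By the scaled trace inequality, the definition of $\delta$ and (2.4),
$$\|[P]_e-j_e\|_K\ \text{ is small, where }e\subset\partial K. \tag{3.5}$$

*Step 3: definition of $v$.* For $K\subset R'$, use Lemma 2.2 to define $v_K$ by

- the mean of $u$;
- the left, upper and lower fluxes of $(u+\zeta)|_K$;
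- the corner values of $\omega_l(u|_K)$, $l<q/2$;
- the condition $\omega v_K(c_K)=\rho_K$.

The corner values exist because $H^q(K)\subset C^{q-2}(\overline K)$. There is one exception. At the node $(0,ih)$, $1\le i\le n-2$, the two elements to the right of $\Gamma$ use the values of $\omega_l(u^-+j_i)$, where $u^-=u|_{x<0}$.

The degrees of freedom of $v_K-P_Ku$ are small. For the terms involving $u$, this follows from (2.7). For the fluxes of $\zeta$, it follows from (3.4) and $|\int_e\partial_n\zeta|\lesssim|\zeta|_{1,K}+h|\zeta|_{2,K}$. For the last degree of freedom, use (2.7) and $\sum_Kh^{2q}|\rho_K|^2\le h^{2s}\|\rho\|_0^2$. At the exceptional nodes, use (2.3), (2.7), (3.5) and $|j|_F\le\delta$.

Hence $\|v_K-P_Ku\|_K$ is small. By (3.5), (2.3) and (2.7),
$$\|[v]_e-j_e\|_K\quad\text{and}\quad h^q\|\nabla\omega v_K\|_K\quad\text{are small.} \tag{3.6}$$

*Step 4: the normal derivatives.* By (2.6), it remains to show that $h^{-1}\sigma_e([v]_e-j_e)$ is small. We treat the three terms of $\sigma_e$ in order.

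The flux of $u+\zeta$ vanishes on $\partial R'$. Inside $R'$, its jump on $e$ is $\int_e\partial_nj_e$, because $j$ matches the datum. The total outward fluxes of $v_K$ and $(u+\zeta)|_K$ are $-\kappa^2\int_Ku$ and $\int_K(\zeta-\kappa^2u)$. Their fluxes through the right edge therefore differ by at most $h\|\zeta\|_{0,K}$. By (3.4), the first term is $h$ times a small family.

The corner terms vanish except on the edges $e_i$. There they are zero or, up to sign, corner terms of $j_i-j_{i-1}$ on $e'_{i-1}$ or of $j_{i+1}-j_i$ on $e_i'$. By (2.6), their $\ell^2$ norm is $O(h|j|_F)$.

Finally, (3.6) allows us to replace the mean of $\omega v_K$ on $e$ by $\rho_K$. Off the crack, the differences of neighbouring $\rho_K$ have $\ell^2$ norm $O(\|\rho\|_1)$. So do the differences between $\rho_{K_i}$ and the mean of $\phi$ on $e_i$. After multiplication by $h^s$, both families are small. The remaining mean of $h^s(\phi-\omega j_i)$ on $e_i$ is controlled by $\delta$. ∎

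Write $\hat f(\lambda)=\int_0^\infty e^{-\lambda y}f(y)\,dy$.

**Lemma 3.3.** *There is a constant $C_0$ such that the $O(L)$ conditions*
$$\int y^lf\,dy=\int y^lg\,dy=0,\qquad 0\le l\le C_0L, \tag{3.7}$$
*imply $|U|+|\nabla U|\lesssim h^s\mathcal N$ at all points of $\Omega^+$ at distance at least $b/2$ from $\Gamma$. They also imply $|\hat f(\lambda)|+|\hat g(\lambda)|\lesssim h^s\mathcal N$ for complex $\lambda$ with $|\lambda|\le1+\kappa$.*

*Proof.* Each quantity is obtained by integrating $f$ and $g$ against kernels that are holomorphic and uniformly bounded in a complex neighbourhood of $[0,b]$ of fixed width. Polynomials of degree $k$ approximate these kernels with error $O(e^{-ck})$. Take $k=\lfloor C_0L\rfloor$ with $C_0$ large. ∎

## 4. Analysis of the adaptive deluxe algorithm

We use Ganelius's inequality [15] in the form proved in [16, Theorem 4.2]. For each $s>0$ and $M\ge1$, there are $a_1,\dots,a_M\in(0,1)$ with
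$$\max_{0\le t\le1}t^s\prod_{k=1}^M\Big|\frac{t-a_k}{t+a_k}\Big|\le C(s)e^{-\pi\sqrt{sM}}. \tag{4.1}$$

**Lemma 4.1.** *There are $4M$ linear conditions on $(f,g)$ which, together with (3.7), imply*
$$\|U\|_{1,\Omega^+\setminus\overline R}\lesssim\big(h^s+e^{-\pi\sqrt{sM}}\big)\mathcal N .$$

*Proof.* Lemma 3.3 covers $|x|\ge b$. We treat $y<0$ with $2M$ conditions, and their mirror images treat $y>b$. For $y<0$, the plane wave expansion of $\Phi$ gives
$$U(x,y)=-\frac1{4\pi}\int_{\mathbb R}e^{\mathrm i\mu x+\lambda y}\,\frac{\hat g(\lambda)+\mathrm i\mu\hat f(\lambda)}{\lambda}\,d\mu .$$
Here $\lambda=\sqrt{\mu^2-\kappa^2}$, interpreted as $-\mathrm i\sqrt{\kappa^2-\mu^2}$ for $|\mu|<\kappa$.

Since $1/\lambda$ is locally integrable in $\mu$, Lemma 3.3 bounds the contribution of $\mu^2\le1+\kappa^2$ by $Ch^s\mathcal N$. By Plancherel's theorem, the squared $H^1(\{y<0\})$ norm of the rest is at most
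$$C\int_1^\infty\big(|\hat g(\lambda)|^2+\lambda^2|\hat f(\lambda)|^2\big)\frac{d\lambda}\lambda. \tag{4.2}$$

Require $\hat f$ and $\hat g$ to vanish at the points $1/a_k$, with multiplicity. Put $\Pi(\lambda)=\prod_k(a_k\lambda-1)/(a_k\lambda+1)$, which has modulus one on the imaginary axis. By the Paley–Wiener theorem,
$$\Psi_1=(1+\lambda)^{s-1/2}\hat g/\Pi,\qquad \Psi_2=(1+\lambda)^{s+1/2}\hat f/\Pi$$
belong to the Hardy space $H^2$ of the right half-plane, with norms $O(\mathcal N)$. In that space the Fejér–Riesz inequality [22] reads
$$\int_0^\infty|\Psi(\lambda)|^2d\lambda\le\frac12\int_{\mathbb R}|\Psi(\mathrm it)|^2dt.$$
Hence (4.2) is at most $C\mathcal N^2\sup_{\lambda\ge1}\lambda^{-2s}|\Pi(\lambda)|^2$. Apply (4.1) with $t=1/\lambda$. ∎

Next we recover a datum from a discrete jump. We use the Aronszajn–Smith inequality [23]. Suppose that $T_1,\dots,T_k$ are homogeneous constant-coefficient operators of order $q$ whose symbols have no common zero in $\mathbb C^2\setminus\{0\}$. Then, on a bounded Lipschitz domain, $\|w\|_q\le C(\sum_l\|T_lw\|_0+\|w\|_0)$. The symbols $\xi_1^2+\xi_2^2$ and $\xi_1\xi_2^{q-1}$ have no such common zero. On a square of side $b\simeq1$, we therefore have
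$$\|w\|_q\lesssim\|\mathcal Lw\|_{q-2}+\|\omega w\|_0+\|w\|_{q-2}. \tag{4.3}$$

**Lemma 4.2.** *There are a subspace $Y\subset\mathcal P^{n-1}$ of codimension $O(L)$ and a linear map $j\mapsto(f,g,\phi)$ on $Y$ such that $j$ matches its datum and*
$$\delta+h^s\mathcal N\lesssim B_F(j)^{1/2}.$$

*Proof.* Choose minimizers $v^\pm$ for $B=B_F(j)$ that depend linearly on $j$. All conditions imposed below are then linear in $j$. Put $\mathcal T=h^{-s}B^{1/2}$.

*Step 1: smoothing.* The function $v^+$ is defined on all elements of the square $(0,b)^2$, and $v^-$ on all elements of $(h-b,h)\times(0,b)$. Consider either function $v$ on its square. By the half-edge statement of Lemma 2.1, $\sum_e|[v]_e|_e^2\lesssim B$, where the sum is over the inner edges of the square.

Take a smooth partition of unity $\theta_K$ on the square, with $\theta_K$ supported within distance $h/4$ of $K$ and $|\nabla^k\theta_K|\lesssim h^{-k}$. Define
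$$w=\sum_K\theta_Kv_K,\qquad \rho=\sum_K\theta_K\,\omega v_K .$$
For $d=[v]_e$, (2.3) and (2.6) give the following bounds near $e$:
$$|\nabla^kd|\lesssim h^{-k}|d|_e\quad(k\le q),\qquad |\omega d|+h|\nabla\omega d|\lesssim h^{-s}|d|_e.$$
Since $w-v_K=\sum_{K'}\theta_{K'}(v_{K'}-v_K)$, and similarly for $\rho$, it follows that
$$\sum_K\Big(\sum_{k=0}^qh^{2k}\|\nabla^k(w-v_K)\|_K^2+\sum_{k=0}^1h^{2s+2k}\|\nabla^k(\rho-\omega v_K)\|_K^2\Big)\lesssim B. \tag{4.4}$$

*Step 2: regularity.* From (4.4), $\mathcal Lv_K=0$ and (2.2), we obtain
$$\|\mathcal Lw\|_{q-2}+\|\omega w-\rho\|_0\lesssim\mathcal T,\qquad \|\rho\|_1\lesssim\mathcal T+\|w\|_q .$$
By (4.3),
$$\|w\|_q+\|\rho\|_1\lesssim\mathcal T+\|w\|_{q-2}+\|\rho\|_0 .$$
Divide the square into $k_0^2$ equal squares. On each of them, require $\rho$ and all derivatives of $w$ of order at most $q-2$ to have mean zero. For a large fixed $k_0$, the Poincaré inequality absorbs the last two terms. After $O(1)$ conditions, we thus have
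$$\|w^\pm\|_q+\|\rho^\pm\|_1\lesssim\mathcal T. \tag{4.5}$$

*Step 3: traces.* Require also that $v^\pm$ vanish on those elements of their squares that touch an end of $\Gamma$. Then $j_1=j_{n-1}=0$, and so $|j|_F^2\lesssim B$.

Let $f$, $g_0$ and $\phi$ be the traces on $\Gamma$ of $w^+-w^-$, $\partial_x(w^+-w^-)$ and $\rho^+-\rho^-$. By (4.5), their norms in $H^{s+1/2}(0,b)$, $H^{s-1/2}(0,b)$ and $H^{1/2}(0,b)$ are $O(\mathcal T)$.

Let $\gamma_i$ be the mean of $\partial_xj_i-g_0$ on $e_i$. By (4.4), $\sum_i|\gamma_i|^2\lesssim h^{-2}B$. Fix $\chi\in C_c^\infty(1/4,3/4)$ with integral one, and put
$$g(y)=g_0(y)+\sum_i\gamma_i\,\chi(y/h-i+1).$$
Then $j$ has the fluxes of $g$. Scaling and interpolation give $\|g-g_0\|_{s-1/2}\lesssim h^{1-s}\|\gamma\|_{\ell^2}\lesssim\mathcal T$. By (4.4), $\delta^2\lesssim B$.

*Step 4: extension by zero.* The functions $f,g,\phi$ vanish within $h/4$ of both ends of $[0,b]$. Require $f^{(s)}$, $g^{(s-1)}$ and $\phi$ to have mean zero on each interval $(2^{-k-1}b,2^{-k}b)$ with $k\ge1$ and $2^{-k}b\ge h/4$, and on its mirror image. These are $O(L)$ conditions.

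If $\psi$ has mean zero on an interval $I$, then $|I|^{-1}\int_I|\psi|^2\le|\psi|_{1/2,I}^2$. Summing over the intervals gives, for each of the three functions,
$$\int_0^b\frac{|\psi(y)|^2}{\min(y,b-y)}\,dy\lesssim|\psi|^2_{1/2,(0,b)} .$$
Their extensions by zero therefore have $H^{1/2}(\mathbb R)$ norm $O(\mathcal T)$. Hence $\mathcal N\lesssim\mathcal T$. ∎

Combining these lemmas, we obtain the upper bound.

**Theorem 4.1.** *In the setting of Section 2.1, there are constants $\Theta_0$ and $C$ such that, for $\Theta_0\le\Theta\le n^{p-3}$, the adaptive deluxe algorithm with tolerance $\Theta$ satisfies*
$$m_F\le m_*(\Theta)+CL$$
*on every interface.*

*Proof.* On $Y$, impose (3.7) and the conditions of Lemma 4.1. The resulting subspace has codimension at most $4M+O(L)$. On it, (3.1) and Lemmas 3.2, 4.1 and 4.2 give
$$A_F(j)\le C_1\big(1+n^{2s}e^{-2\pi\sqrt{sM}}\big)B_F(j)$$
with a constant $C_1\ge1$. Take $\Theta_0=2C_1$ and
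$$M=\big\lceil(4\pi^2s)^{-1}\log^2(2C_1n^{2s}/\Theta)\big\rceil.$$
Then $A_F\le\Theta B_F$ on this subspace, and $4M\le m_*(\Theta)+O(L)$. ∎

**Remark 4.1.** All but $O(L)$ of the conditions in this proof are moments of the smoothed jump against $e^{-y/a_k}$ or $e^{-(b-y)/a_k}$. These functions are traces of evanescent plane waves.

## 5. Lower bound for all scalings and constraints

We first associate a discrete jump with a given datum.

**Lemma 5.1.** *Every datum $(f,g,0)$ is matched by a jump $j$ that depends linearly on $(f,g)$ and has $\delta\lesssim h^s\mathcal N$.*

*Proof.* Here *small* means of $\ell^2$ norm $O(h^s\mathcal N)$. For $0\le i\le n$, put $d_i=P_{K_i}U-P_{K_i^-}U$. The element $K_i^-$ is the left neighbour of $K_i$, and $K_0,K_n$ continue the column.

By (2.7) and the trace inequality, the Cauchy data of $d_i$ approximate $(f,g)$ with small errors in the scaled norm of (2.4). By (2.4) and (2.7), the quantities
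$$\|d_{i+1}-d_i\|_{K_i},\quad \|d_0\|_{K_0},\quad \|d_n\|_{K_n},\quad h^q\|\nabla^kd_i\|_{K_i}\ \ (k\le q+1)$$
are also small.

Define $j_i$ by its degrees of freedom. Give it the mean of $d_i$, the left flux $\int_{e_i}g$, and $\omega j_i(c_{K_i})=0$. On $e_i'$, $1\le i\le n-2$, give both $j_i$ and $j_{i+1}$ the flux and corner values of $d_i$. On $e_0'$ and $e_{n-1}'$, set these to zero.

By Lemma 2.2, $\|j_i-d_i\|_{K_i}$ is small. By (2.3), so is $h^s\|\omega j_i\|_{K_i}\lesssim h^q\|\nabla\omega j_i\|_{K_i}$. Only the term containing $\omega$ survives in $\sigma_{e_i'}(j_{i+1}-j_i)$, so (2.6) gives $|j|_F\lesssim h^s\mathcal N$. The same bounds control the other terms of $\delta$. ∎

Next we construct data whose Laplace transforms are almost biorthogonal to point evaluations.

**Lemma 5.2.** *There is a constant $C_2>0$ with the following property. Let $\eta=L^{-C_2}$, $L^5\le\Lambda\le n$, and*
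$$\lambda_k=\Lambda e^{-\pi\sqrt{k/s}},\qquad M=\lfloor s\pi^{-2}\log^2(\Lambda/L^4)\rfloor .$$
*Then there are $f_1,\dots,f_M$, supported in $[0,b/2]$, such that $\|f_k\|_{s+1/2}\lesssim\Lambda^s$ and*
$$\sum_{k=1}^M\big|\lambda\hat f_k(\lambda)-\mathbf 1_{k=l}\big|\le\frac18\qquad(\lambda_l\le\lambda\le e^\eta\lambda_l,\ 1\le l\le M). \tag{5.1}$$

*Proof.* Put $t_k=\pi\sqrt{k/s}$ and $M'=\lfloor s\pi^{-2}\log^2(\Lambda/L^3)\rfloor=O(L^2)$. For $k\le M'$, we have $\lambda_k\ge L^3$, and the $t_k$ are separated by at least $c/L$. Define
$$\beta_l(\lambda)=\frac{\lambda-\lambda_l}{\lambda+\lambda_l},\qquad \Pi_k=\prod_{1\le l\le M',\ l\ne k}\beta_l .$$
We first show that
$$(\lambda_k/\Lambda)^s\lesssim|\Pi_k(\lambda_k)|\lesssim L^C(\lambda_k/\Lambda)^s\qquad(k\le M). \tag{5.2}$$

Let $\gamma(t)=\log\coth(|t|/2)$ and $J(x)=\gamma(t_k-\pi\sqrt{x/s})$. Then $-\log|\Pi_k(\lambda_k)|=\sum_{l\le M',\,l\ne k}J(l)$. The function $\gamma$ is even, decays exponentially and has integral $\pi^2/2$. Hence
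$$\int_0^\infty J\,dx=\frac{2s}{\pi^2}\int_0^\infty\gamma(t_k-t)\,t\,dt=st_k+O(1).$$
Since $J$ increases up to $k$ and decreases afterwards, the sum is at most this integral. It falls short by at most $\int_{k-1}^{k+1}J+\int_{M'+1}^\infty J$. The first term is $O(\log L)$, because $J(x)\le\log(1+CL/|x-k|)$ there. The second is $O(1)$, because $t_{M'+1}\ge t_k+\log L$ and $t_k\le L$. This proves (5.2).

For $k\le M$, let $f_k^0$ be the function supported in $[0,\infty)$ with
$$\hat f_k^0(\lambda)=\frac1{\lambda_k}\Big(\frac{2\lambda_k}{\lambda+\lambda_k}\Big)^{q+1}\frac{\Pi_k(\lambda)}{\Pi_k(\lambda_k)} .$$
Since $|\Pi_k|=1$ on the imaginary axis, Plancherel's theorem and (5.2) give
$$\|f_k^0\|_{s+1/2}\lesssim\lambda_k^s/|\Pi_k(\lambda_k)|\lesssim\Lambda^s.$$

Let $\lambda_l\le\lambda\le e^\eta\lambda_l$ and $C_2\ge4$. Then $|\beta_l(\lambda)|\le\eta$. For $k\ne l$, the separation of the nodes gives $|\beta_k(\lambda)|\gtrsim1/L$ and $|\lambda\beta_k'/\beta_k|\lesssim L$. Therefore $\Pi_l(\lambda)/\Pi_l(\lambda_l)$ and $\lambda\hat f_l^0(\lambda)$ are both $1+O(\eta L^3)$. For $k\ne l$, the identity $\Pi_k=\Pi_l\beta_l/\beta_k$ and (5.2) yield
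$$|\lambda\hat f_k^0(\lambda)|\lesssim\eta L^{C+1}\Big(\frac{\lambda_l}{\lambda_k}\Big)^{q}\Big(\frac{\lambda_k}{\lambda_k+\lambda_l}\Big)^{q+1}\le\eta L^{C+1}.$$
For $C_2$ large, the $f_k^0$ thus satisfy (5.1) with $1/16$ in place of $1/8$.

It remains to truncate. On the line $\operatorname{Re}\lambda=-L^3/2$, which lies to the right of all poles, each $|\beta_l|$ is at most $3$. Plancherel's theorem on this line gives $\|e^{L^3y/2}\partial_y^lf_k^0\|_0\le e^{CL^2}$ for $l\le q$. Hence $\|f_k^0\|_{q,(b/4,\infty)}\le e^{-cL^3}$. Multiplying $f_k^0$ by a smooth function equal to one for $y\le b/4$ and zero for $y\ge b/2$ gives the required $f_k$. ∎

**Theorem 5.1.** *In the setting of Section 2.1, there is a constant $C$ such that, for $1\le\Theta\le n^{p-3}$, every BDDC algorithm of Section 3.1 with $\operatorname{cond}\le\Theta$ satisfies*
$$m_F\ge m_*(\Theta)-CL\log L$$
*on every interior interface.*

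*Proof.* Put $\Lambda=n\Theta^{-1/(2s)}L^{-C_2-3}$. If $\Lambda<L^5$, then $m_*(\Theta)=O(\log^2L)$ and there is nothing to prove. Otherwise Lemma 5.2 applies, with
$$4M\ge m_*(\Theta)-O(L\log L).$$
Let $k_1=O(L)$ be the number of conditions in (3.7). We assume $4M>m_F+k_1$ and derive a contradiction.

*Step 1: an admissible jump of small energy.* For $\mathbf c\in\mathbb C^{4M}$, put
$$f(y)=\sum_k\big(c_k^1f_k(y)+c_k^3f_k(b-y)\big),\qquad g(y)=\sum_k\big(c_k^2f_k'(y)+c_k^4f_k'(b-y)\big).$$
Let $j$ be given by Lemma 5.1. By counting dimensions, there is $\mathbf c$ with $\|\mathbf c\|_\infty=1$ for which $j\in X_F$ and (3.7) holds. Then $\mathcal N\lesssim L^2\Lambda^s$.

Since $F$ is interior, $\Gamma$ is at distance at least $b$ from $\partial\Omega$. Lemmas 3.2, 3.3 and 5.1 and (3.1) give
$$\delta+G_F(j)^{1/2}\lesssim h^s\mathcal N\lesssim L^2(h\Lambda)^s\le L^{-C_2-1}\Theta^{-1/2}. \tag{5.3}$$

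*Step 2: a test function.* Suppose that $|c_l^1|=1$ or $|c_l^2|=1$. In the other two cases, replace $y$ by $b-y$ below. For $\lambda_l\le\lambda\le e^\eta\lambda_l$, (5.1) gives
$$|\lambda\hat f(\lambda)-c_l^1|\le\tfrac14,\qquad|\hat g(\lambda)-c_l^2|\le\tfrac14 .$$
Here the terms supported in $[b/2,b]$ contribute at most $n^Ce^{-bL^4/2}$, since $\lambda_l\ge L^4$.

With $\mu=\sqrt{\lambda^2+\kappa^2}$, take the Helmholtz solution
$$-\frac\lambda\mu e^{-\lambda y}\sin\mu x\quad\text{if }|c_l^1|=1,\qquad e^{-\lambda y}\cos\mu x\quad\text{otherwise}.$$
Let $\psi$ be its average with respect to $\mu$ over the corresponding interval, whose length is comparable to $\eta\lambda_l$. Then $\mathcal L\psi=0$ and
$$\Big|\int_\Gamma(g\psi-f\partial_x\psi)\Big|\ge\frac34. \tag{5.4}$$
One integration by parts in $\mu$ gives, for $y\ge0$,
$$|\psi|+\lambda_l^{-1}|\nabla\psi|\lesssim e^{-\lambda_ly}(1+\eta\lambda_l|x|)^{-1}.$$
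Since $h\lambda_l\le1$, it follows that
$$\sum_{e\subset\{y\ge0\}}h\int_e\big(|\psi|^2+|\nabla\psi|^2\big)\lesssim\eta^{-1},\qquad h\int_\Gamma|\nabla\psi|^2\lesssim1. \tag{5.5}$$

*Step 3: duality.* In (5.4), replace $(f,g)$ on $e_i$ by $(j_i,\partial_xj_i)$. Since $g-\partial_xj_i$ has mean zero on $e_i$, we may subtract the mean of $\psi$ in its term. By the second bound in (5.5), the replacement changes the integral by $O(\delta)$, which tends to zero by (5.3).

Take $v$ from (3.2). Green's formula on all elements gives
$$\sum_e\int_e\big(\partial_n[v]_e\,\psi-[v]_e\,\partial_n\psi\big)=0 .$$
Subtract this from the pairing of $j$ with $\psi$, and apply the Cauchy–Schwarz inequality and (5.5):
$$\frac12\le\Big|\sum_i\int_{e_i}(\partial_xj_i\,\psi-j_i\,\partial_x\psi)\Big|\lesssim\eta^{-1/2}\mathcal E(v,j)^{1/2}\lesssim\eta^{-1/2}A_F(j)^{1/2}.$$
Thus $j\ne0$ and $A_F(j)\gtrsim L^{-C_2}$. Lemma 3.1 and (5.3) now give $\operatorname{cond}\gtrsim L^{C_2+2}\Theta$, which is a contradiction for large $n$. ∎

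**Remark 5.1.** For any $p\ge5$, Theorem 5.1 holds with $p$ replaced, in (1.1) and in the range of $\Theta$, by the largest $p'\le p$ with $p'\equiv1\pmod4$. Indeed, Step 1 can be carried out with $p'$ of the directions. Lemma 3.1, (3.1), (3.2) and Green's formula hold for every $p$.

The two bounds together determine the trade-off between coarse space size and condition number.

**Theorem 5.2.** *In the setting of Sections 2.1 and 3.1, the following hold as $n=H/h\to\infty$.*

1. *For $\Theta_0\le\Theta\le n^{p-3}$, the adaptive deluxe algorithm has $m_F=m_*(\Theta)+O(L\log L)$ on every interior interface.*
2. *For fixed $\gamma>0$, the infimum of $\operatorname{cond}$ over all BDDC algorithms with at most $\gamma L^2$ constraints per interface is $n^{\tau+o(1)}$, where*
$$\tau=\max\Big\{0,\ p-3-\pi\sqrt{\gamma(p-3)/2}\Big\}.$$
*The adaptive deluxe algorithm attains this exponent.*
3. *If $m_F=o(L^2)$ on some interior interface, then $\operatorname{cond}\ge n^{p-3-o(1)}$.*

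*Proof.* For the first assertion, combine Theorem 4.1 with Lemma 3.1 and Theorem 5.1 applied to $16\Theta$. If $16\Theta>n^{p-3}$, then $m_*(\Theta)=O(1)$ and the lower bound is trivial.

For $0<t<p-3$, we have
$$m_*(n^t)/L^2=\frac{2(p-3-t)^2}{\pi^2(p-3)}.$$
This is less than $\gamma$ if $t>\tau$, and greater than $\gamma$ if $t<\tau$. Theorems 4.1 and 5.1 with $\Theta=n^t$, together with Lemma 3.1, give the second assertion. The ratio is positive for every such $t$, so Theorem 5.1 also gives the third. ∎

## 6. Conclusions

For PWLS systems on square meshes with $p=5,9,13,\dots$ directions, we have determined the leading term of the smallest BDDC coarse space on an interior interface under mesh refinement. A polylogarithmic condition number requires $(2(p-3)/\pi^2+o(1))\log^2(H/h)$ constraints there, and the adaptive deluxe algorithm of [1] achieves this. No change of scaling matrices or interface constraints improves the leading constant.

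The wave number is constant and fixed, and the remainders are not claimed to be uniform in $\kappa$, $p$ or the number of subdomains. For the other values of $p\ge5$, only the lower bound of Remark 5.1 is proved. The lower bound leaves open improvements that change the local forms or use constraints coupling several interfaces.
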